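# Unfolding Sphere Sizes From Slices of Two Thicknesses When the Detection Probability Is an Unknown Function of Profile Radius

Claude

*Autonomous unpublished manuscript*

Stereological unfolding ordinarily requires a model for the profiles that go unrecorded. We show that the losses can instead be learned from the data when a homogeneous specimen is cut at two known thicknesses. We assume that the ratio of the areas examined is known, and that the chance of recording a profile is a positive function of its radius alone, the same in both slices but otherwise arbitrary. The density of sphere radii is then identified among all locally square-integrable densities, and the exponent 2 cannot be lowered. For estimation we assume independent observations, radii in a compact interval away from zero, a detection probability bounded below there, and a density of Hölder smoothness at least 2. An implicit estimator, which is always a density, adapts to smoothness up to any chosen order. It attains the minimax uniform rate below any fixed upper quantile, and the minimax $L_1$ rate up to a logarithm. These are the rates of the problem without losses. The distribution function is estimated uniformly at rate $n^{-1/2}$, with a Gaussian limit and efficient variance.

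KEY WORDS: Adaptive estimation; Identifiability; Selection bias; Semiparametric efficiency; Stereology; Thick slice; Volterra equation; Wicksell's problem.

## 1. INTRODUCTION

This article concerns recovery of the density $f$ of sphere radii from the circular profiles seen in slices, when some of those profiles are missed. The observed density is then a known transform of $f$ multiplied by an unknown detection function $p$. A single slice cannot separate the two factors, because a change in one can be absorbed by the other.

The difficulty is visible in the work of Feuerverger and Hall (2000), which is our starting point. They showed that the thick-slice version of Wicksell's (1925) problem admits the convergence rates of ordinary density estimation, and they proposed implicit estimators that cannot be negative. In their data on synaptic vesicles, however, small profiles had been lost, and explicit inversion gave a large negative lobe. They attributed such lobes mainly to these losses, whose treatment they left outside their study. Forcing the estimate to be positive does not remove the bias, since the equation being fitted is still the one without losses.

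We show that slice thickness itself supplies a remedy. The ratio of the profile densities at two thicknesses is free of $p$. It determines a function that resembles a hazard rate, with an Abel transform in place of the survival function. We prove that this function determines $f$ under a sharp integrability condition. We also prove a stability bound for the inversion that is uniform over the shape of the upper tail, where the inversion degenerates. For smooth densities on a compact range and $p$ bounded below, this leads to optimal estimators of the density and the distribution function. No continuity or monotonicity of $p$ is needed. Thin slices alone offer nothing comparable.

The thick-slice equation is due to Bach (1967) and Goldsmith (1967); see also Mecke and Stoyan (1980). Missing profiles have been described by a resolution threshold or a capping angle. Keiding, Jensen, and Ranek (1972) treated parametric $f$, Cruz-Orive (1983) treated general $f$, and Rothman et al. (2023) gave a recent experimental assessment. The comparison of counts at two thicknesses, in order to estimate particle number, goes back to Abercrombie (1946). Optimality theory for thin slices was developed by Hall and Smith (1988), Groeneboom and Jongbloed (1995), Golubev and Levit (1998), and Gili, Jongbloed, and van der Vaart (2023). Van der Jagt, Jongbloed, and Vittorietti (2024) proved identifiability and consistency for convex particles. That theory has no unknown detection function, and we know of no earlier identification or rate result that allows an arbitrary one.

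Conditioning on an outcome to eliminate selection on it is a known device. Tang, Little, and Raghunathan (2003) used it in parametric models. D'Haultfoeuille (2010) obtained nonparametric identification under a completeness condition, which a two-valued instrument cannot satisfy for a continuous outcome. Lloyd and Jones (2000) handled an unknown biasing function by using individuals captured twice, whereas here no sphere need be seen twice. Our equation (3) resembles the stationary equation of a storage process (Harrison and Resnick 1976). Our smoothing rule is that of Goldenshluger and Nemirovski (1997), and our use of sample splitting follows Schick (1986).

Section 2 introduces the model and the estimators. Section 3 states their properties, and the Appendix contains the proofs.

## 2. METHODOLOGY

### 2.1 Reduction to a Regression Problem

Put $k(y,x)=y(x^2-y^2)^{-1/2}$ for $0<y<x$, and $k(y,x)=0$ otherwise. For a finite signed measure $\nu$, write $K\nu(y)=\int k(y,x)\,\nu(dx)$. We identify a measure with its distribution function, and an integrable function with the measure it defines. In a slice of thickness $2\mu$ through a homogeneous specimen, the expected number of profiles per unit area with radius in $dy$ is $\{\mu f(y)+Kf(y)\}\,dy$ times twice the number of spheres per unit volume.

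Take slices with known half-thicknesses $0\le\mu_1<\mu_2$, and examine areas in known positive proportions $\alpha_1$ and $\alpha_2=1-\alpha_1$. Discard radii below some $a\ge0$. Since $Kf(y)$ involves only radii above $y$, we may take $f$ to be the conditional density of radii exceeding $a$. Let $Y$ be a recorded radius and $J$ the label of its slice. The data are $n$ independent copies of $(Y,J)$, with density
$$
\alpha_j\,p(y)\{\mu_jf(y)+Kf(y)\},\qquad y>a,\quad j=1,2. \tag{1}
$$
Here $p$ is a positive, finite, measurable function, equal to the detection probability times a normalizing constant.

Let $F$ be the distribution function of $f$, let $S=1-F$, and let $b_f=\sup\{x:S(x)>0\}$. Define
$$
\mu=\alpha_1\mu_1+\alpha_2\mu_2,\qquad w=Kf,\qquad g=\mu f+w,\qquad \theta=w/g,
$$
with $\theta=0$ where $g=0$. Thus $Y$ has density $pg$. Recode the label as $Z=z_J$, where
$$
z_1=\frac{\mu_2}{\alpha_1(\mu_2-\mu_1)}>1,\qquad z_2=\frac{-\mu_1}{\alpha_2(\mu_2-\mu_1)}\le0 .
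$$
Then (1) gives, whatever $p$ may be,
$$
E(Z\mid Y=y)=\theta(y),\qquad \operatorname{var}(Z\mid Y=y)=\sigma^2(y)\equiv\{z_1-\theta(y)\}\{\theta(y)-z_2\}. \tag{2}
$$
On $(a,b_f)$ the density satisfies the homogeneous equation
$$
f=\lambda\,Kf,\qquad \lambda=(1-\theta)/(\mu\theta). \tag{3}
$$
If $k(y,x)$ were replaced by $1(y<x)$, then $\lambda$ would be the hazard rate.

### 2.2 Implicit Inversion

For estimation, suppose that $a>0$ and that $f$ vanishes beyond a known $b<\infty$. The endpoint $b_f\le b$ is unknown. Let $\tilde\theta:[a,b]\to[n^{-1},1]$ estimate $\theta$. Put $\tilde\lambda=(1-\tilde\theta)/(\mu\tilde\theta)$ on $[a,b]$, and $\tilde\lambda=0$ elsewhere. Because $k(y,x)\le b^{1/2}(x-y)^{-1/2}$ for $y\le b$, the kernel of $(\tilde\lambda K)^i$ is at most
$$
C^i(x-y)^{i/2-1}/\Gamma(i/2),\qquad i\ge1, \tag{4}
$$
where $C$ depends on $b$ and $\sup\tilde\lambda$. The Neumann series therefore converges, and the empirical version of (3) has only the zero solution.

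We obtain a nonzero solution by adding fictitious spheres of radius $2b$. With $\delta_t$ the unit mass at $t$ and $|M|$ the total mass of $M$, define
$$
M_t=\sum_{i\ge0}(\tilde\lambda K)^i\delta_t,\qquad \tilde F=M_{2b}/|M_{2b}|. \tag{5}
$$
The distribution $\tilde F$ has an atom at $2b$ and a bounded density $\tilde f=\tilde\lambda K\tilde F\ge0$ on $[a,b]$. The atom will turn out to be negligible. Our density estimator is
$$
\hat f=\tilde f/\tilde F(b),
$$
or the uniform density if $\tilde F(b)=0$. It is a probability density without any constraint being imposed.

### 2.3 Choice of Smoothing

Fix an integer $d\ge1$. Let $\mathcal I$ consist of the intervals obtained from $[a,b]$ by halving at most $\log_2n$ times. For $I\in\mathcal I$, let $N_I$ be the number of $Y_i$ in $I$, and let $\hat\theta_I$ be the least squares polynomial of degree $d$ fitted to the corresponding pairs $(Y_i,Z_i)$. Put
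$$
R_I=\sup\Big\{\sup_I|U|:\ \deg U\le d,\ \sum_{Y_i\in I}U(Y_i)^2\le1\Big\},\qquad \gamma_n=(z_1-z_2)\{(d+1)\log n\}^{1/2}.
$$
Let $\mathcal C_I(y)$ be the closed interval $\hat\theta_I(y)\pm2\gamma_nR_I$, or the whole line if $R_I=\infty$.

Given $y$, start with $[0,1]$ and intersect it successively with the sets $\mathcal C_I(y)$ for $I\ni y$, from the shortest $I$ to the longest. Take $\tilde\theta(y)$ to be the midpoint of the last nonempty intersection, or $n^{-1}$ if that is larger.

### 2.4 Estimating the Distribution Function

For $x,t\in[a,b]$, define
$$
\nu_t=M_t-|M_t|\tilde F,\qquad \tilde G_x(t)=\nu_t[a,x],\qquad \tilde\psi_x=\tilde G_x/(\mu\tilde\theta).
$$
Lemma 2 in the Appendix gives the exact identity
$$
F(x)-\tilde F(x)=\int_a^b\tilde\psi_x\,(\tilde\theta-\theta)\,g . \tag{6}
$$
We correct $\tilde F$ by estimating the right side, as follows.

1. Split the sample into two halves. Compute $\tilde\theta$, $\tilde F$, and $\tilde\psi_x$ from the first.

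2. With $h=n^{-2/15}$, put $\check f(y)=\{4\tilde F(y+h)-3\tilde F(y)-\tilde F(y+2h)\}/(2h)$ on $[a,b]$, and $\check f=0$ elsewhere. Let $\check g$ equal $\mu\check f+K\check f$ where this is at least $\tau=n^{-13/50}$, and 0 otherwise.

3. Divide $[a,b]$ into $\lceil n^{3/5}\rceil$ equal bins. Let $\bar Z(t)$ be the mean of those $Z_i$ in the second half for which $Y_i$ shares a bin with $t$, or 0 if there are none. Form
$$
\tilde F(x)+\int_a^b\tilde\psi_x\,(\tilde\theta-\bar Z)\,\check g. \tag{7}
$$

4. Exchange the halves. Let $\hat F$ be the average of the two versions of (7), weighted by the sizes of the halves used in step 3.

To obtain a distribution function, let $F^*(x)$ be $\sup_{y\le x}\hat F(y)$ truncated to $[0,1]$ for $a\le x<b$, and put $F^*(b)=1$. This does not increase the uniform distance to $F$.

## 3. THEORETICAL PROPERTIES

### 3.1 Identification

One slice says almost nothing about $f$. If $f^\circ$ is a density lying between two positive multiples of $f$, then $f^\circ$ and $p^\circ=p(\mu_jf+Kf)/(\mu_jf^\circ+Kf^\circ)$ produce the same data in slice $j$ as $f$ and $p$. A second thickness changes this. In our first theorem, $a$ may be zero and the support may be unbounded.

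**Theorem 1.**

(a) Among densities that are locally square integrable on $(a,\infty)$, the law (1) determines $f$ almost everywhere. It also determines $p$ almost everywhere on $(a,b_f)$.

(b) For each $1\le q<2$ there are two distinct, compactly supported densities in $L_q$ that give the same law (1), with detection functions bounded away from zero and infinity.

(c) Suppose that three distinct known thicknesses are used, with known area proportions, and that $p(y)$ in (1) is replaced by $p(y)\exp\{-\mu_j\omega(y)\}$, where $\omega$ is a second unknown real function. Then $f$ is again determined among locally square-integrable densities.

Part (c) allows losses that grow with thickness. Suppose, for example, that sphere centers form a Poisson process, that radii are independent with finite third moment, and that only profiles overlapping no other are measured. A profile of radius $y$ then survives with probability $\exp\{-\text{const}\int(y+u)^2(\mu_jf+Kf)(u)\,du\}$, with $f$ here the density of all radii. This has the stated form.

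### 3.2 Density Estimation

Fix $0<a<b<\infty$. For $s\ge2$, put $s_0=\lceil s\rceil-1$. Let $\mathcal M(s,L)$ be the set of pairs $(f,p)$ for which (1) is a probability density and the following hold:

- $f$ is a density on $[a,\infty)$ that vanishes on $[b,\infty)$;
- its derivatives of orders $0,\ldots,s_0$ are bounded by $L$, and $|f^{(s_0)}(x)-f^{(s_0)}(y)|\le L|x-y|^{s-s_0}$ on $[a,\infty)$;
- $L^{-1}\le p\le L$ on $[a,b]$.

With $s=2$ and suitable $a$, $b$, and $L$, this covers every density allowed in Theorem 1 of Feuerverger and Hall (2000). The density may have gaps in its support and may oscillate as it approaches $b_f$. Put $\rho_s=(n^{-1}\log n)^{s/(2s+1)}$.

**Theorem 2.** Let $2\le s\le d+1$ and $0<\eta\le\frac12$. There is a constant $C$ such that, for all $(f,p)\in\mathcal M(s,L)$, with probability at least $1-C/n$,
$$
\sup_{x\ge a:\,S(x)\ge\eta}|\hat f(x)-f(x)|\le C\rho_s,\qquad \int|\hat f-f|\le C\rho_s(\log n)^{2/(2s+1)}. \tag{8}
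$$
Conversely, if $L$ is large enough, there is $c>0$ with the following property for all large $n$. For every estimator, the two losses in (8) exceed $c\rho_s$ and $cn^{-s/(2s+1)}$ respectively, each with probability at least $c$ at some $(f,p)\in\mathcal M(s,L)$ with $p$ constant.

The estimator does not use $s$, $L$, or $\eta$. Constant $p$ corresponds to having no size-dependent losses, so knowing that there are none would not improve the uniform rate.

### 3.3 The Distribution Function

For $x\in[a,b]$, let $G_x$ be the unique locally bounded solution on $[a,b_f)$ of the Volterra equation
$$
G_x(t)=1(t\le x)-F(x)+\int_a^t\lambda(y)G_x(y)k(y,t)\,dy. \tag{9}
$$
Put $\psi_x=G_x/(\mu\theta)$ and $\chi_x(y,z)=\psi_x(y)\{\theta(y)-z\}/p(y)$.

**Theorem 3.**

(a) Uniformly over $\mathcal M(2,L)$, we have $E\sup_{a\le x\le b}|F^*(x)-F(x)|\le Cn^{-1/2}$.

(b) For each $(f,p)\in\mathcal M(2,L)$, uniformly in $x\in[a,b]$,
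$$
\hat F(x)-F(x)=n^{-1}\sum_{i=1}^n\chi_x(Y_i,Z_i)+o_p(n^{-1/2}).
$$
The process $n^{1/2}(\hat F-F)$ converges weakly, in the uniform norm, to a centered Gaussian process with the finite covariance function $\int_a^{b_f}\psi_x\psi_{x'}\,\sigma^2g/p$.

(c) In the model $\bigcup_L\mathcal M(2,L)$, the function $\chi_x$ is the efficient influence function for $F(x)$. Hence $\hat F(x)$ is asymptotically efficient.

The cost of not knowing $p$ can be seen in the variance of a density estimator. Let $(f,p)\in\mathcal M(2,L)$ with $p$ and $f''$ continuous, and fix $x>a$ with $f(x)>0$. Estimate $w(x)$ by integrating $k(x,\cdot)$ against $\hat f$ on $(x,x+u]$ and against $dF^*$ beyond, where $u=n^{-1/10}$. By Theorems 2 and 3, the error is $O_p\{u^{1/2}\rho_2+(nu)^{-1/2}\}=o_p(n^{-2/5})$.

Now multiply this estimate by $(1-\theta^\dagger)/(\mu\theta^\dagger)$, where $\theta^\dagger$ is the local linear estimator of $\theta(x)$ with bandwidth $h\asymp n^{-1/5}$ and a symmetric, bounded, compactly supported probability kernel whose square integrates to $\kappa_1$. The usual limit theorem for $\theta^\dagger$ (Fan and Gijbels 1996) and the delta method show that the product is asymptotically normal about $f(x)$, with bias $O(h^2)$ and variance
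$$
\frac{\kappa_1g(x)}{nh\,\mu^2p(x)}\cdot\frac{\sigma^2(x)}{\theta^2(x)} .
$$
For constant $p$, the first factor is the variance found by Feuerverger and Hall (2000, eq. 12) for one slice of thickness $2\mu$.

### 3.4 Scope of the Results

Model (1) does not cover losses that depend on the depth of a cap as well as on its radius, as in the capping-angle model. For the three-slice model we prove only identification. The detection probability is recovered only up to a constant factor, so the number of spheres per unit volume requires a further assumption. The tuning constants in Section 2 were chosen for the proofs, and we have not studied finite-sample performance.

## APPENDIX: PROOFS

### Proof of Theorem 1

(a) Suppose that $(f,p)$ and $(f^\circ,p^\circ)$ give the same law. The function $w$ is finite almost everywhere, and on $(a,\infty)$ it is positive exactly below $b_f$. So the two densities have the same endpoint and, by (2), the same $\lambda$. Hence $e=f^\circ-f$ satisfies $e=\lambda Ke$ almost everywhere on $(a,b_f)$.

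The function $D=F^\circ-F$ is continuous and tends to zero at $a$ and at $b_f$. Suppose that it takes a negative value, and let $t\in(a,b_f)$ be its smallest minimizer. For $y<t$, the function $k(y,\cdot)$ decreases to zero on $(t,\infty)$, so
$$
\int_{(t,\infty)}k(y,x)\,dD(x)=\int_t^\infty\{D(x)-D(t)\}\,|\partial_xk(y,x)|\,dx. \tag{A.1}
$$
This is nonnegative. Therefore, on $I=(t-\epsilon,t)$, the negative part of $e$ satisfies $e^-\le\lambda K(e^-1_I)$.

On $I$ we have $w(y)\ge y\int_t^\infty x^{-1}f(x)\,dx$, which is bounded away from zero. Thus $\lambda=f/w\in L_2(I)$. By the Hardy–Littlewood–Sobolev inequality, convolution with $|x|^{-1/2}$ is bounded from $L_{4/3}$ to $L_4$. Hölder's inequality then gives
$$
\|e^-1_I\|_{4/3}\le C\,\|\lambda1_I\|_2\,\|e^-1_I\|_{4/3}<\infty ,
$$
with $C$ independent of $\epsilon$. For small $\epsilon$ this forces $e\ge0$ on $I$. Then $D(t-\epsilon)\le D(t)$, contradicting the choice of $t$. So $D\ge0$, and by symmetry $D=0$. Finally, $p$ is the density of $Y$ divided by $g$.

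(b) Choose $\frac12<\beta<1/q$ and $t>a$. Let $\varphi(x)=2x(t^2-x^2)^{-\beta}$ on $(a,t)$, and $\varphi=0$ elsewhere. On $(a,t)$,
$$
K\varphi(y)=By(t^2-y^2)^{1/2-\beta},\qquad B=\int_0^1u^{-1/2}(1-u)^{-\beta}\,du>\pi .
$$
Thus $\varphi=\lambda_0K\varphi$, where $\lambda_0(y)=2B^{-1}(t^2-y^2)^{-1/2}1(a<y<t)$. Bounding the factor $y$ in $k(y,x)$ by $x$ shows that $K\lambda_0\le\pi/B<1$. Hence $v=K(\lambda_0v)+K1_{(t,t+1)}$ has a bounded nonnegative solution on $(a,t)$.

For $A=1,2$, put $f_A=A\varphi+\lambda_0v+1_{(t,t+1)}$, which lies in $L_q$. The ratio $f_A/Kf_A$ equals $\lambda_0$ on $(a,t)$ and does not depend on $A$ on $(t,t+1)$. The two functions are not proportional, and $1\le Kf_2/Kf_1\le2$ on $(a,t+1)$. Normalize them, and take detection functions proportional to $1$ and to $Kf_1/Kf_2$ respectively. The resulting laws (1) coincide.

(c) The logarithm of the density in slice $j$, less $\log\alpha_j$, is the value at $u=\mu_j$ of
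$$
\log(pw)-u\omega+\log(1+u\lambda).
$$
The second divided difference at $\mu_1,\mu_2,\mu_3$ is the integral of $-\lambda^2/(1+u\lambda)^2$ against a fixed positive weight in $u$. This is strictly decreasing in $\lambda\ge0$. So the law determines $b_f$ and $\lambda=f/w$, which is all that was used to determine $f$ in (a). ∎

### Three Lemmas

From now on, $c$ and $C$ are positive constants depending only on $a,b,d,s,L$ and the design, unless stated otherwise, and $n$ is large.

**Lemma 1.** Let $(f,p)\in\mathcal M(s,L)$.

(a) On $[a,b_f)$, we have $w\ge cS$, $\ 1/\theta\le CS^{-1/(2s+1)}$, and $g\le CS^{2/3}$.

(b) If $\phi\ge0$ is nondecreasing, then $\int g\phi\le C\int f\phi$.

(c) The functions $w$ and $g$ have derivatives bounded by $C$. For $y\in[a,b_f)$, put $\ell_y=c_0g(y)^{1/2}$, with $c_0$ a small constant. On any interval $I\subset[a,b]$ containing $y$ with $|I|\le\ell_y$, we have $\frac12\le g/g(y)\le2$, and $\theta$ is within $C(|I|/\ell_y)^s$ of a polynomial of degree at most $s_0$.

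*Proof.* (a) The first bound follows from $k(y,x)\ge a/b$ for $a\le y<x\le b$. Taylor expansion and the equivalence of norms on polynomials of degree $s_0$ give
$$
f(y)\le Cu^{-1}\int_y^{y+u}f+Cu^s,\qquad 0<u\le1 .
$$
Taking $u=cf(y)^{1/s}$ yields $\int_y^{y+u}f\ge cuf(y)$. Since $k(y,\cdot)\ge cu^{-1/2}$ on $(y,y+u)$, we obtain
$$
S\ge cf^{1+1/s},\qquad w\ge cf^{1+1/(2s)} .
$$
The second inequality gives $1/\theta=1+\mu f/w\le Cw^{-1/(2s+1)}\le CS^{-1/(2s+1)}$. The first gives $g(y)\le C\sup_{x\ge y}f(x)\le CS(y)^{2/3}$.

(b) Use Fubini's theorem and $\int_0^xk(y,x)\,dy=x$.

(c) The formula $w(y)=y\int_1^{b/a}(u^2-1)^{-1/2}f(yu)\,du$ shows that $w$ and $g$ satisfy the smoothness conditions imposed on $f$, with $C$ in place of $L$. Let $\phi$ be either function. We claim that $|\phi'|\le C\phi^{1/2}$. On $[a,a+(2L)^{-1}]$ this holds because $\phi\ge cS\ge c/2$. Elsewhere it follows from
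$$
0\le\phi(y+u)\le\phi(y)+u\phi'(y)+Cu^2,\qquad u=\pm c\phi(y)^{1/2}.
$$
The bounds on $g/g(y)$ now follow by Taylor expansion. Moreover $w(y+\ell_yu)/g(y)$ and $g(y+\ell_yu)/g(y)$ have Hölder norms of order $s$ at most $C$, as functions of $u$ on $\{|u|\le1,\ y+\ell_yu\ge a\}$. For the first derivatives this uses the claim, and for higher orders it uses $\ell_y^2\le Cg(y)$. Their quotient $\theta(y+\ell_yu)$ has the same property, and Taylor's theorem completes the proof. ∎

The next lemma is the stability result on which everything else rests. Parts (a), (b), and (d) hold however poor $\tilde\theta$ may be.

**Lemma 2.** Let $\tilde\theta:[a,b]\to[n^{-1},1]$ be measurable, and let $x,t\in[a,b]$. The following hold with constants depending only on $a$, $b$, and $\mu$.

(a) The measure $\nu_t$ is nonnegative on $[a,t]$ and nonpositive on $(t,\infty)$. Hence $\tilde\psi_x(t)$ is nonnegative, nondecreasing in $x\le t$, and nonincreasing in $x\ge t$.

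(b) $\int_a^b\tilde\psi_x\le C$.

(c) If $\tilde\theta\ge1/\Lambda$ on $[a,t]$, then $\tilde\psi_x(t)\le C\Lambda^2$.

(d) For any bounded density $f$ on $[a,b]$, we have $F-\tilde F=\int_a^b\nu_t\,r(t)\,dt$, where $r=(\tilde\theta-\theta)g/(\mu\tilde\theta)$. In particular, (6) holds.

*Proof.* (a) The measure $\nu_t$ has total mass zero. On $(t,\infty)$ it equals $-|M_t|\tilde F$, which has a negative atom at $2b$. It has a unit atom at $t$, and on $[a,t)$ it has density $\tilde\lambda v$, where $v=K\nu_t$. By (4), this density is locally bounded on $[a,t)$, so $v$ is continuous there. Also $v(y)\ge k(y,t)-|M_t|K\tilde F(y)\to\infty$ as $y\uparrow t$. It therefore suffices to show that $v$ has no zero in $[a,t)$.

Suppose that $u$ is the largest zero. The measure $k(u,\xi)\,\nu_t(d\xi)$ on $(u,2b]$ has total mass zero, is nonnegative up to $t$, and is nonpositive and nonzero beyond $t$. So it gives a negative integral to every bounded, strictly increasing function.

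Apply this first to $1/k(u,\xi)$, obtaining $\nu_t(u,\infty)<0$. Next, for $y<u$, apply it to
$$
\frac{k(y,\xi)}{k(u,\xi)}=\frac yu\Big(\frac{\xi^2-u^2}{\xi^2-y^2}\Big)^{1/2},
$$
obtaining $\int_{(u,\infty)}k(y,\xi)\,\nu_t(d\xi)<0$. Thus $v\le K(\tilde\lambda v1_{[a,u)})$ on $[a,u)$. Iterating this inequality and using (4) gives $v\le0$ there. Hence $\nu_t$ has negative total mass, a contradiction.

(b) By (5), $M_t=\delta_t+\int M_y\,\tilde\lambda(y)k(y,t)\,dy$. Consequently
$$
\tilde G_x(t)=1(t\le x)-\tilde F(x)+\int_a^b\tilde\lambda(y)\tilde G_x(y)k(y,t)\,dy . \tag{A.2}
$$
This also holds at $t=2b$, where the left side is zero because $\nu_{2b}=0$. Since $\tilde G_x\ge0$ and $k(y,2b)\ge a/(2b)$, it follows that
$$
\int\tilde\lambda\tilde G_x\le2b/a. \tag{A.3}
$$
Integrating (A.2) over $t\in[a,b]$ now gives $\int\tilde G_x\le C$. Finally, $\tilde\psi_x=\tilde G_x/\mu+\tilde\lambda\tilde G_x$.

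(c) Let $H=\sup_{[a,t]}\tilde G_x$, which is finite by (4). Evaluate (A.2) at any $t'\le t$, and split the integral at $t'-u$. Using $\tilde\lambda\le\Lambda/\mu$ on the near part and (A.3) on the far part, we obtain
$$
H\le1+C\Lambda u^{1/2}H+Cu^{-1/2}.
$$
The choice $u=c\Lambda^{-2}$ gives $H\le C\Lambda$, which proves (c).

(d) Direct calculation gives $r=f-\tilde\lambda Kf$. Hence $f=\sum_i(\tilde\lambda K)^ir=\int M_t\,r(t)\,dt$. Taking total masses gives $\int|M_t|\,r(t)\,dt=1$, and the result follows. ∎

**Lemma 3.** Let $2\le s\le d+1$ and $(f,p)\in\mathcal M(s,L)$. On an event $\mathcal E$ of probability at least $1-C/n$, the estimator of Section 2.3 satisfies
$$
|\tilde\theta-\theta|\,g\le C\rho_s\,g^{(s+2)/(4s+2)}\quad\text{on }[a,b]. \tag{A.4}
$$

*Proof.* Put $\varepsilon_i=Z_i-\theta(Y_i)$ and $P_I=\int_Ipg$. There are fewer than $2n$ intervals in $\mathcal I$. Condition on the $Y_i$, and for each $I$ project $(\varepsilon_i:Y_i\in I)$ onto the polynomials of degree $d$. Hoeffding's inequality, applied to each of at most $d+1$ orthonormal coordinates, shows that all these projections have length at most $\gamma_n$, except with probability $C/n$. By Bernstein's inequality, with the same exception,
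$$
\tfrac12nP_I-C\log n\le N_I\le2nP_I+C\log n\quad\text{for all }I\in\mathcal I. \tag{A.5}
$$
Let $\mathcal E$ be the event that both statements hold.

Let $E_I$ be the uniform distance on $I$ from $\theta$ to the polynomials of degree $d$. Since $R_I\ge N_I^{-1/2}$, whenever $R_I<\infty$ we have
$$
\sup_I|\hat\theta_I-\theta|\le R_I(2N_I^{1/2}E_I+\gamma_n).
$$
Both $N_I$ and $E_I$ increase with $I$. So if $y\in I$ and $2N_I^{1/2}E_I\le\gamma_n$, then $\theta(y)\in\mathcal C_{I'}(y)$ for every $I'\in\mathcal I$ with $y\in I'\subset I$. In that case
$$
|\tilde\theta(y)-\theta(y)|\le4\gamma_nR_I+n^{-1}. \tag{A.6}
$$

Fix $y$ with $g(y)>0$, and put $Q=ng(y)\ell_y/\log n$. Then (A.4) is equivalent to $|\tilde\theta(y)-\theta(y)|\le CQ^{-s/(2s+1)}$, which is trivial when $Q$ is bounded. Otherwise, take a dyadic interval $I\ni y$ whose length is within a factor 2 of $\epsilon\ell_yQ^{-1/(2s+1)}$, where $\epsilon$ is a small constant. Divide it into $2^j$ equal parts, with $j$ fixed and $2^j\ge4d^2$.

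By Lemma 1(c), the expected count in each part is of exact order $\epsilon Q^{2s/(2s+1)}\log n$. Once $Q$ exceeds a constant depending on $\epsilon$, the parts therefore belong to $\mathcal I$, and by (A.5) their actual counts are of that order. Lemma 1(c) then gives $N_IE_I^2\le C\epsilon^{2s+1}\log n$, so (A.6) applies if $\epsilon$ is small enough.

By Markov's inequality for polynomials, a polynomial $U$ of degree at most $d$ satisfies $|U|\ge\frac12\sup_I|U|$ throughout one of the parts. Hence $R_I^2\le CQ^{-2s/(2s+1)}/\log n$. Substituting in (A.6) completes the proof. ∎

### Proof of Theorem 2

Work on $\mathcal E$, and write $\rho=\rho_s$. By (6), (A.4), and Lemma 2(a) and (b),
$$
\sup_x|\tilde F(x)-F(x)|\le C\rho. \tag{A.7}
$$
The supremum may be taken over the whole line, since the difference is constant on $[b,2b)$ and zero thereafter. In particular $\tilde F(b)\ge1-C\rho$, so it suffices to prove (8) for $\tilde f$.

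On $[a,b_f)$ we have $|\tilde\theta-\theta|/\theta=|\tilde\theta-\theta|g/w\le C\rho/S$. Choose $t_0$ with $S(t_0)=C_1\rho$, where $C_1$ is so large that $\tilde\theta\ge\theta/2$ on $[a,t_0]$. Since $S$ is nonincreasing, Lemmas 1(a) and 2(c) give
$$
\sup_x\tilde\psi_x(t)\le CS(t)^{-2/(2s+1)},\qquad a\le t\le t_0. \tag{A.8}
$$

*The $L_1$ bound.* By Lemma 2(a), the total variation of $\nu_t$ on $[a,t_0]$ is at most $2\tilde G_t(t)$ if $t\le t_0$, and equals $\tilde G_{t_0}(t)$ if $t>t_0$. Since $s\ge2$, the right side of (A.4) is at most $C\rho g^{2/(2s+1)}$. Lemma 2(b) and (d), together with (A.8), now give
$$
\int_a^{t_0}|\tilde f-f|\le C\rho\int_a^{t_0}(g/S)^{2/(2s+1)}+C\rho .
$$
Lemma 1(b), with $\phi=1/\max(S,C_1\rho)$, gives $\int_a^{t_0}g/S\le C\log n$. By Hölder's inequality, the display is at most $C\rho(\log n)^{2/(2s+1)}$. Beyond $t_0$, both $f$ and $\tilde f$ have mass at most $C\rho$, by (A.7).

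*The uniform bound.* Here constants may depend on $\eta$. Choose $t_1$ with $S(t_1)=\eta/2$. On $[a,t_1]$ we have $\tilde\lambda\le C$ and $|r|\le C\rho$. The difference $e=f-\tilde f$ satisfies $e=r+\tilde\lambda K(F-\tilde F)$. By (A.7) and identity (A.1) with $D=F-\tilde F$, radii above $t_1$ contribute at most $C\rho\,k(y,t_1)$ to $|K(F-\tilde F)(y)|$. Thus, on $[a,t_1)$,
$$
|e(y)|\le C\rho(t_1-y)^{-1/2}+CK(|e|1_{[a,t_1]})(y).
$$
Iteration using (4) gives $|e(y)|\le C\rho(t_1-y)^{-1/2}$. If $S(y)\ge\eta$, then $t_1-y\ge\eta/(2L)$, which proves the bound.

*The lower bounds.* Fix a smooth density $f_0$, vanishing on $[b,\infty)$, that is positive on a nondegenerate closed interval $A$ on which its distribution function is at most $\frac12$. Consider densities $f_0+e$, where $e$ is uniformly small, is supported in $A$, and integrates to zero. Take $p$ constant. For all these densities, $S\ge\frac12$ on $A$.

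The functions $\mu_je+Ke$ vanish to the right of $A$, and $Kf_0\ge c$ on $[a,\sup A]$. Since $K$ is bounded on $L_2[a,b]$, the Kullback–Leibler divergence of the perturbed law (1) from the unperturbed law is at most $C\|e\|_2^2$.

Place $N\asymp1/h$ disjoint smooth bumps in $A$, each of width $h$, height $\epsilon h^s$, and integral zero. For the uniform loss, use one bump at a time, with $h=(n^{-1}\log n)^{1/(2s+1)}$. For the $L_1$ loss, take $h=n^{-1/(2s+1)}$ and use $2^{N/8}$ sums of bumps, any two differing in at least $N/8$ places, as provided by the Varshamov–Gilbert lemma. In each case the alternatives are separated by $c\epsilon h^s$, and the $n$-sample divergences are at most $C\epsilon^2$ times the logarithm of their number. For small $\epsilon$, Fano's inequality in the form of Tsybakov (2009, Theorem 2.5) gives the result. ∎

### Proof of Theorem 3

*A maximal inequality.* Let $\varepsilon_i$ be independent, centered, and bounded by a constant. Suppose that $V_i=V_i^{(1)}-V_i^{(2)}$, where each $V_i^{(j)}$ is a nonrandom, nondecreasing, right-continuous function of $x$ with values in $[0,B_i]$. Put $B^2=\sum B_i^2$ and $\Delta^2=\sup_x\sum V_i(x)^2\le B^2$. Then
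$$
E\sup_x\Big|\sum_iV_i(x)\varepsilon_i\Big|\le C(B\Delta)^{1/2}. \tag{A.9}
$$
To see this, put $H=\sum B_i(V_i^{(1)}+V_i^{(2)})$, so that $\sum\{V_i(x)-V_i(x')\}^2\le|H(x)-H(x')|$. The vectors $(V_i(x))_i$ can therefore be covered by $1+2B^2/u^2$ Euclidean balls of radius $u$, and their diameter is at most $2\Delta$. Dudley's entropy bound (van der Vaart and Wellner 1996, Corollary 2.2.8) bounds the left side of (A.9) by $C\Delta+C\int_0^{2\Delta}(B/u)^{1/2}\,du$, as required.

*Reduction to a weighted sum.* It suffices to study one version of (7). Condition on a first half-sample in $\mathcal E$, with $s=2$. Let $m$ be the size of the second half, to which counts and sums now refer. By (6), the error of (7) is
$$
\int\tilde\psi_x(\theta-\bar Z)\check g+\int\tilde\psi_x(\tilde\theta-\theta)(\check g-g). \tag{A.10}
$$
By (A.7) and Taylor expansion,
$$
\sup|\check f-f|\le C(h^2+\rho_2/h)\le Cn^{-4/15}\log n=o(\tau).
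$$
Hence $\check g/g\to1$ uniformly on $\{\check g>0\}$, and $|\check g-g|\le\min(g,2\tau)$ everywhere. By (A.4), $|\tilde\theta-\theta|\le C\rho_2g^{-3/5}$. Lemma 2(b) therefore bounds the second integral in (A.10) by
$$
C\rho_2\tau^{2/5}=Cn^{-0.504}(\log n)^{2/5}=o(n^{-1/2}).
$$

Call a bin $I$ active if it meets $\{\check g>0\}$. On an active bin, $g\ge\tau/2$, and so $S\ge c\tau^{3/2}=cn^{-0.39}$ by Lemma 1(a). This has three consequences.

- The bin lies in $[a,t_0]$, so (A.8) applies.
- The Lipschitz functions $g$ and $S$ are each constant on the bin up to a factor $1+o(1)$.
- We have $mP_I\ge cn^{0.14}$. By Bernstein's inequality, $|N_I/(mP_I)-1|\le n^{-1/20}$ for all active bins, except with probability $C/n$.

Condition also on second-half radii for which the last property holds. Since $|\theta'|\le C/g$, replacing the bin average of the $\theta(Y_i)$ by $\theta(t)$ changes the first integral in (A.10) by at most $Cn^{-3/5}\int\tilde\psi_x$. With $\varepsilon_i=Z_i-\theta(Y_i)$, it follows that (A.10) equals
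$$
-\frac1m\sum_iW_i(x)\varepsilon_i+o(n^{-1/2}),\qquad W_i(x)=\frac m{N_I}\int_I\tilde\psi_x\check g\quad(Y_i\in I), \tag{A.11}
$$
uniformly in $x$ and over $\mathcal M(2,L)$.

*Part (a).* By Lemma 2(a), $\tilde\psi_x(t)$ is the difference of the two nonnegative functions $\tilde\psi_{\min(x,t)}(t)$ and $\tilde\psi_{\min(x,t)}(t)-\tilde\psi_x(t)$, each nondecreasing in $x$. So by (A.8), $W_i$ has the form required in (A.9), with $B_i=CS(Y_i)^{-2/5}$. Lemma 1(b) gives
$$
E\{S(Y)^{-4/5}1(Y\ge t)\}\le CS(t)^{1/5}. \tag{A.12}
$$
Thus $EB^2\le Cm$, and the supremum of (A.11) has mean at most $Cn^{-1/2}$. Since $|F^*-F|\le1$, the exceptional events contribute at most $C/n$. This proves (a).

*Part (b).* Fix $(f,p)$. On each compact subset of $[a,b_f)$, both $g$ and $\theta$ are bounded below, so $\tilde\theta\to\theta$ and $\tilde\lambda\to\lambda$ uniformly. Subtract (9) from (A.2), use (A.7), and sum the Neumann series. This shows that $\tilde\psi_x(t)\to\psi_x(t)$ uniformly in $x$ and in $t$ belonging to that subset. Hence $\psi_x(t)$ inherits the monotonicity properties in Lemma 2(a) and the bound $0\le\psi_x\le CS^{-2/5}$.

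We may therefore apply (A.9) to $V_i(x)=W_i(x)-\psi_x(Y_i)/p(Y_i)$. The expansion in (b) will follow once we show that $\Delta^2/m\to0$ in probability. Fix $t_1<b_f$. By (A.12), the terms with $Y_i>t_1$ contribute at most $CS(t_1)^{1/5}$ in mean.

For $Y_i\le t_1$, the $V_i$ are uniformly bounded. By (9), the functions $\psi_x(t)-1(t\le x)/\{\mu\theta(t)\}$ are equicontinuous in $t$ on compact subsets of $[a,b_f)$. Let $p_n$ be the function equal on each bin to the average of $p$ there. Unless $x$ lies in the closure of the bin containing $Y_i$, we then have, uniformly,
$$
W_i(x)=\psi_x(Y_i)/p_n(Y_i)+o(1).
$$
For each $x$, the excepted bins contain $O(mn^{-3/5})$ observations. Also $p_n\to p$ in $L_2$, and both functions are bounded below. So the terms with $Y_i\le t_1$ contribute $o_p(1)$. Letting $t_1\uparrow b_f$ proves the expansion.

Each $\chi_x$ is the difference of members of two pointwise ordered families, multiplied by a fixed function. These are Vapnik–Chervonenkis classes, and their envelope $CS^{-2/5}$ is square integrable by (A.12). They are therefore Donsker (van der Vaart 1998, sec. 19.2), which gives the weak limit. The covariance follows from (2).

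*Part (c).* Let $e\ge0$ be smooth with compact support in $(a,b_f)$, and let $\phi$ be bounded with $E\phi(Y)=0$. For small $u\ge0$, put
$$
f_u=\frac{f+ue}{1+u\int e},\qquad p_u=\frac{pg(1+u\phi)}{\mu f_u+Kf_u}\quad\text{on }[a,b_f),
$$
with $p_u=p$ elsewhere. This path lies in the model. Its score at $u=0$ is
$$
\phi(y)+\dot\theta(y)\{z-\theta(y)\}/\sigma^2(y),\qquad \dot\theta=-\mu\theta(e-\lambda Ke)/g .
$$
The path is differentiable in quadratic mean, because $\theta$ changes only on an interval $[a,t_1]$ with $t_1<b_f$, on which $g$, $\theta$, and $\sigma^2$ are bounded below.

These scores form a convex cone. By the Neumann series, $e\mapsto e-\lambda Ke$ is invertible on $L_2[a,t_1]$ for each $t_1<b_f$. Since $Z$ takes only two values, the span of the scores is therefore dense among centered square-integrable functions of $(Y,Z)$. By (2), Fubini's theorem, and (9), the inner product of $\chi_x$ with the score is
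$$
-\int\psi_x\dot\theta g=\int G_x(e-\lambda Ke)=\int\{1(t\le x)-F(x)\}e(t)\,dt .
$$
This is the derivative of $F_u(x)$ at $u=0$. Hence $\chi_x$ is the efficient influence function. When the scores form a convex cone, an estimator that is asymptotically linear with the efficient influence function is regular and attains the convolution bound (van der Vaart 1998, Theorem 25.20 and Lemma 25.23). ∎
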